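# The Maze Volume: When Is Scenario Path Planning PAC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scenario algorithm that returns a shortest grid path avoiding $m$ sampled positions of a random obstacle, and ask how its risk depends on the shape of the environment. To every simply connected environment made of square tiles we attach an explicit function $V$, the *maze volume*, and we prove that the worst-case risk is of order $\min\{1,V(\Theta(m))/m\}$. The lower bound holds for every planner that returns a sample-avoiding path whenever one exists. Hence shortest paths are optimal among these planners, and they are PAC if and only if $V(m)=o(m)$. Even with source and target two cells apart, the sample complexity is $\exp(\Theta(w/\epsilon))$ in a corridor of width $w$, doubly exponential in a comb, and infinite in the plane. The internal growth function and the dVC dimension cannot tell these cases apart. Discarding a few samples brings the sample complexity down to $O(\epsilon^{-3})$ in every environment.

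## 1 Introduction

A robot must travel from a source $\mathsf S$ to a target $\mathsf T$ while avoiding an obstacle whose position has an unknown distribution. The scenario approach samples $m$ positions and returns a shortest path that avoids them all. This is the opening example of Berger and Jungers' paper on the internal growth function, cited below as [BJ]. The PAC guarantee proved there is for a modified grid planner, confined to a window of side at most $m^{1/4}$ ([BJ], Example 10).

In this paper, we ask: *in which grid environments is the unmodified planner PAC, and how many samples does it need?* We answer with one geometric quantity (Section 3). It gives an upper bound for shortest paths (Section 4) and a matching lower bound for all complete planners (Section 5). We then compare with the existing PAC criteria (Section 6) and derive the following sample complexities (Section 7). In each case, $\mathsf S$ and $\mathsf T$ are two cells apart.

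| Environment | Samples needed for risk $\epsilon$ |
|---|---|
| Square of side $M$ | $\Theta(M^2/\epsilon)$ |
| Infinite corridor of width $w$ | $\exp(\Theta(w/\epsilon))$ |
| Infinite comb | $\exp(\exp(\Theta(1/\epsilon)))$ |
| Wedge $0\le y\le f(x)$ | finite for all $\epsilon$ if and only if $f(x)=o(\log x)$ |
| Plane | infinite for small $\epsilon$ |

### Related works

The closest result is by Berger & Jungers (2025, Section V). They observe that a shortest-path planner in a *continuous* environment has infinite dVC dimension, so that it is not PAC. On a grid this obstruction disappears. We show that in every infinite environment the dVC dimension is finite, while the sufficient condition of [BJ] fails. A posteriori bounds (Campi et al., 2018; Calafiore, 2026) certify the risk from the number of samples that determine the decision, but they do not predict this number.

Our proofs borrow several tools. The tree of sections is a variant of the layering partition (Chepoi & Dragan, 2000). The upper bound ends with Occam's razor (Blumer et al., 1987). The lower bound uses the river network of Scheidegger (1967) and its dual, the tour around a spanning tree from robot coverage (Gabriely & Rimon, 2001), and hidden random bits as in Ehrenfeucht et al. (1989). The threshold for wedges parallels the logarithmic threshold of Grimmett (1983) in percolation.

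**Notation.** Logarithms are natural and $\mathbb N=\{0,1,\dots\}$. Constants in $O$, $\Omega$ and $\Theta$ are universal. Subsets of $\mathbb Z^2$ are regarded as induced subgraphs of the square lattice. A *face* is a unit square of that lattice.

## 2 Problem statement

The *tile* of $v\in\mathbb Z^2$ is the square $6v+[-3,3]^2$.

**Definition 1.** Let $G\subseteq\mathbb Z^2$ be a finite or infinite set containing $o=(0,0)$. Let $\mathcal E$ be the interior of the union of its tiles, and assume that $\mathcal E$ is connected and simply connected. The *environment* is $X=\mathcal E\cap\mathbb Z^2$, and its elements are called *cells*.

Tiles give the robot room to pass an obstacle. We take $\mathsf S=(1,1)$, and let $\mathsf T\notin\{1,2\}^2$ be any cell with no coordinate divisible by $3$. The *level* of $v\in G$ is its distance from $o$ in $G$. We write $D-1$ for the level of the tile containing $\mathsf T$.

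A *path* is a sequence of distinct cells from $\mathsf S$ to $\mathsf T$ in which consecutive cells are adjacent. We identify it with its set of cells.

**Definition 2.** A *planner* maps each tuple $\boldsymbol x\in X^*$ to a path $\xi(\boldsymbol x)$ or to the fallback $\xi(\boldsymbol x)=\emptyset$. It is *complete* if it returns a path avoiding $\boldsymbol x$ whenever there is one, and the fallback otherwise. A *shortest-path planner* is a complete planner that returns a shortest such path, with ties broken arbitrarily.

The fallback is that of [BJ, footnote 3]. For a complete planner, $A(\boldsymbol x)=X\setminus\xi(\boldsymbol x)$ is an abstract scenario decision algorithm in the sense of [BJ]. Its *risk* under a probability measure $\mu$ on $X$ is $\mu(\xi(\boldsymbol x))$.

**Definition 3.** A planner is *PAC* if for all $\epsilon,\delta\in(0,1)$ there is $N$ such that, for all $m\ge N$ and all $\mu$, the risk is at most $\epsilon$ with probability at least $1-\delta$ over $\boldsymbol x\sim\mu^m$.

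**Problem 1.** Given $G$, decide whether some complete planner is PAC, and find the smallest risk that such a planner can guarantee from $m$ samples.

## 3 The maze volume

We first cut $G$ into cross-sections. Since $G$ is bipartite, each neighbor of a vertex is one level *lower* or one level *higher*. Call a face *full* if its four corners belong to $G$.

**Lemma 1.** *If $u\ne u'$ are lower neighbors of $v$, then $u,v,u'$ are corners of a full face whose fourth corner is two levels below $v$.*

*Proof.* A cycle of $G$, scaled by $6$, is a Jordan curve in $\mathcal E$, so all faces that it encloses are full. Thus $G$ and its full faces form a simply connected square complex. The link of each vertex is a subgraph of a $4$-cycle.

The graph of a simply connected square complex whose links have no cycle shorter than four is a median graph (Chepoi, 2000). This means that for any three vertices, some vertex lies on a shortest path between each two of them. For $o,u,u'$, this vertex is a common lower neighbor of $u$ and $u'$. □

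Consequently, a vertex has at most two lower neighbors, and they are not opposite. Each full face has a *bottom*, two *middle corners* and a *top*, on three consecutive levels. Its *orientation* is the vector in $\{\pm1\}^2$ from its bottom to its top. We join its middle corners by a *diagonal*, to which we give the same orientation.

**Definition 4.** A *section* is a connected component of the graph on $G$ whose edges are the diagonals.

**Lemma 2.** *(i) At most two diagonals meet at a vertex $u$. If they have different orientations, then $u$ has a unique lower neighbor, and both faces contain the edge to it. (ii) The lower neighbors of a section $c\neq\{o\}$ all belong to one section $p(c)$.*

*Proof.* (i) In the face of a diagonal at $u$, one edge at $u$ goes down and the other goes up. If $u$ has one lower neighbor, only the two faces containing that edge qualify. If it has two, say to the west and south, only the north-west and south-east faces qualify, and both would have orientation $(1,1)$.

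(ii) Two lower neighbors of a vertex are joined by a diagonal, and the two ends of a diagonal have a common lower neighbor. □

So the sections form a tree $\mathcal T$ with root $\{o\}$ and parent map $p$. Every edge of $G$ joins a section to its parent. A *subtree* is a finite set $R$ of sections that contains the root and is closed under $p$. Its *volume* is $\operatorname{vol}(R)=\sum_{c\in R}|c|$. Adding all children of its sections multiplies the volume by at most $5$.

In a finite rooted forest $F$, the *height* $h_F(c)$ is the largest distance from $c$ to one of its descendants. Leaves have height $0$.

**Definition 5.** The *cost* of a finite rooted forest $F$, and the *maze volume* of $G$ at a real number $m\ge1$, are
$$
\operatorname{cost}(F)=\sum_{c\in F}\log\bigl(2+h_F(c)\bigr),\qquad
V(m)=\max\{\operatorname{vol}(R): R\text{ a subtree},\ \operatorname{cost}(R)\le m\}.
$$

The motivation is that a sampled wall of length $h$ needs about $\log h$ samples per cell to have no gap. Informally, $V(m)$ is the area that can be reached by walls made of $m$ samples.

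## 4 Sublinear maze volume implies PAC

**Theorem 1.** *There is a universal constant $C$ with the following property. For every environment, every shortest-path planner, every $\mu$, every $m\ge D^2$ and every $\delta\in(0,1)$,*
$$
\mu(\xi(\boldsymbol x))\le\frac{C\,V(Cm)+\log(1/\delta)}{m}
$$
*with probability at least $1-\delta-C\exp(-m^{1/7})$.*

### Proof of Theorem 1

The *home* of a cell $x$ is the vertex $v\in G$ with $x-6v\in\{-2,\dots,3\}^2$. For $Y\subseteq G$, let $B(Y)$ be the set of cells with home in $Y$. It has at most $36|Y|$ cells, and it is connected if $Y$ is. Adjacent cells have equal or adjacent homes.

For a section $c\ne\{o\}$, let $\hat c$ consist of $c$ and its lower neighbors. This set is connected, and each vertex belongs to at most five such sets. Say that $c$ is *hit* if $B(\hat c)$ contains a sample. At most $5m$ sections are hit.

Let $R_0$ consist of the $D$ sections from the root to the section containing the tile of $\mathsf T$. Let $R(\boldsymbol x)$ be the largest subtree in which every section outside $R_0$ is hit.

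**Lemma 3.** *The returned path has at most $180\operatorname{vol}(R(\boldsymbol x))$ cells.*

*Proof.* Let $Y$ be the union of the sections of $R(\boldsymbol x)$ and their children, so that $|Y|\le5\operatorname{vol}(R(\boldsymbol x))$. Consider a path avoiding the samples. Each excursion out of $B(Y)$ starts from $B(c)$ for some child $c\notin R(\boldsymbol x)$ and enters the descendants of $c$. Since $\mathsf T\in B(Y)$, it returns through $B(c)$.

As $c$ is not hit, we can replace the excursion by a walk in $B(\hat c)\subseteq B(Y)$. Erasing loops gives a path in $B(Y)$ that avoids the samples. A shortest path is no longer than this one. □

**Lemma 4.** *With probability $1-O(\exp(-m^{1/7}))$, we have $\operatorname{cost}(R(\boldsymbol x))=O(m)$.*

*Proof.* The sections of $R_0$ contribute at most $D\log(2+D+5m)=O(m)$.

A *chain* of length $k$ is a sequence of non-root sections $c_0,\dots,c_{k-1}$ with $c_{i+1}=p(c_i)$. In the forest $R(\boldsymbol x)\setminus R_0$, join every non-leaf to one child of largest height. This partitions the forest into chains, all of whose sections are hit. The heights along such a chain are $0,\dots,k-1$, so it contributes at most $\varphi(k):=k\log(k+1)$.

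Put $w(c)=m\mu(B(\hat c))$, so that $\sum_cw(c)\le5m$. Call a chain *light* if $\sum_iw(c_i)\le\varphi(k)/16$. Disjoint chains that are not light contribute at most $80m$ in total. For a light chain, we claim that
$$
\Pr[\text{all its sections are hit}]\le4\,w(c_0)\,e^{-\sqrt k/5}.\tag{1}
$$

For $k\le2$, the probability is at most $w(c_0)$, which suffices. For $k\ge3$, let $j=\lfloor(k-1)/2\rfloor\ge k/4$, and draw a Poisson number of samples with mean $2m$. The sections $c_0,c_2,\dots,c_{2j}$ are then hit independently, with probabilities $1-e^{-2w(c_{2i})}$. By convexity,
$$
\sum_{i=1}^je^{-2w(c_{2i})}\ge j\,e^{-\varphi(k)/(8j)}\ge\frac{k}{4\sqrt{k+1}}\ge\frac{\sqrt k}5 .
$$
So they are all hit with probability at most $2w(c_0)e^{-\sqrt k/5}$. The event is preserved by adding samples, and the Poisson number is at least $m$ with probability at least $1/2$. This proves (1).

A chain is determined by $c_0$ and $k$. Hence the expected number of light, fully hit chains of length $k$ is at most $20me^{-\sqrt k/5}$. In particular, with probability $1-O(\exp(-m^{1/7}))$ there is none of length above $m^{1/3}$.

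Let $Z$ be the largest total value of $\varphi$ over families of disjoint, light, fully hit chains of length at most $m^{1/3}$. Then $\mathbb EZ\le20m\sum_k\varphi(k)e^{-\sqrt k/5}=O(m)$. Changing one sample changes $Z$ by at most $5\varphi(m^{1/3})$. The bounded differences inequality (McDiarmid, 1989) gives
$$
\Pr[Z>\mathbb EZ+m]\le\exp\Bigl(-\frac{2m}{25\,\varphi(m^{1/3})^2}\Bigr)=O(\exp(-m^{1/7})).
$$
Adding the contributions concludes the proof. □

*Proof of Theorem 1.* There are at most $4^k$ paths with $k$ cells. If such a path has risk above $(k\log8+\log(1/\delta))/m$, it avoids the samples with probability at most $8^{-k}\delta$. Thus, with probability at least $1-\delta$, every sample-avoiding path $\xi$ has risk at most $(|\xi|\log8+\log(1/\delta))/m$. Now apply Lemmas 3 and 4. □

## 5 Is the sufficient condition necessary?

It is, and no other complete planner does better.

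**Theorem 2.** *There is a universal constant $\kappa>0$ with the following property. Consider any environment, any complete planner and any $m\ge2D^2/\kappa$. There is a finitely supported $\mu$ under which some path has risk zero, and yet, with probability at least $1/4$,*
$$
\mu(\xi(\boldsymbol x))\ge\frac{\min\{\kappa m,\,V(\kappa m)\}}{50\,m}.
$$

**Corollary 1.** *The following are equivalent: (i) some complete planner is PAC; (ii) every shortest-path planner is PAC; (iii) $V(m)=o(m)$.*

*Proof.* Theorem 1 gives (iii) ⇒ (ii), and (ii) ⇒ (i) is immediate. Since $V$ is nondecreasing, Theorem 2 gives (i) ⇒ (iii). □

### Proof of Theorem 2

Fix a subtree $R\supseteq R_0$. Let $U$ be the union of its sections, and let $n=|U|$. Note that $U$ is closed under taking lower neighbors. A *border section* is a section outside $R$ whose parent is in $R$.

We will build a maze with $n$ doors from $O(\operatorname{cost}(R)+n)$ samples. This may be too few to sample every wall cell. We therefore make each door depend on few walls, and give more mass to the walls on which distant doors depend. We begin by showing that $U$ is cheap to seal.

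**Lemma 5.** *The border sections satisfy $\sum_c|c|^{3/2}=O(n)$.*

*Proof.* By Lemma 2, the diagonals of a border section $c$ form a line or a cycle. Split them into *stretches*, that is, maximal runs with the same orientation.

Consider a stretch of $a$ diagonals at level $r$. After reflecting the axes, its orientation is $(1,1)$ and its vertices are $z+(i,a-i)$, $0\le i\le a$. We call $z$ its *apex*. Then
$$
z+(i,j)\text{ belongs to }G\text{ and has level }r-a+i+j\qquad(i,j\ge0,\ i+j\le a).\tag{2}
$$
This is clear for $i+j\ge a-1$. The other cases follow by downward induction, applying Lemma 1 at $z+(i+1,j+1)$.

The $a(a+1)/2$ points in (2) with $i+j<a$ belong to $U$. Start at one of them and take steps equal to the orientation. The first vertex reached outside $U$ is either a vertex of the stretch or the top of one of its faces, according to whether its lower neighbors are in $U$. This vertex and the orientation determine the stretch. So each point of $U$ is counted at most four times, and
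$$
\sum_{\text{stretches of all border sections}}a^2\le8n.\tag{3}
$$

Next, suppose that both ends of our stretch meet stretches of length at least $a$. By Lemma 2(i), the one at $z+(a,0)$ has orientation $(1,-1)$. Applying (2) to it shows that $z-(0,1)$ has level $r-a+1$. By symmetry, so does $z-(1,0)$. Thus all four neighbors of $z$ are higher than $z$, which forces $z=o$.

At most four stretches of $c$ have apex $o$. If $c$ is a cycle, its shortest stretch is one of them. Deleting them leaves at most five runs of consecutive stretches, in which no interior length is less than or equal to both adjacent lengths. A length occurs at most twice in such a run, hence at most $14$ times in $c$.

If $c$ has $\ell\geq1$ diagonals and $k$ stretches, it follows that $\ell\ge k^2/28$. By Cauchy–Schwarz, the stretches of $c$ satisfy $\sum a^2\ge\ell^2/k\ge\ell^{3/2}/6$. The lemma now follows from (3), from $|c|\le\ell+1$, and from the fact that there are at most $4n$ border sections. □

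For each $v\in U\setminus\{o\}$, choose a lower neighbor $\pi(v)$. These choices define a spanning tree $W$ of $U$, rooted at $o$.

Call a face *inner* if its corners belong to $U$. For an inner face $Q$, let $e(Q)$ be the edge of $Q$ at its top that is not in $W$. By Lemma 1, every edge of $U$ outside $W$ arises in this way exactly once. Let $Q^+$ be the other face containing $e(Q)$. The top of $Q$ has no third lower neighbor. So if $Q^+$ is full, it has the same orientation as $Q$ and lies one level higher. The inner faces therefore form a forest $W^*$, in which the parent of $Q$ is $Q^+$ whenever $Q^+$ is inner.

**Lemma 6.** *For some choice of $\pi$, we have $\operatorname{cost}(W)+\operatorname{cost}(W^*)\le2\operatorname{cost}(R)+O(n)$.*

*Proof.* Make the choices uniformly and independently. Let $N_F(t)$ count the nodes of height at least $t$ in a forest $F$. Then
$$
\operatorname{cost}(F)=\sum_{t\ge0}\alpha_tN_F(t),\qquad \alpha_t=\log\frac{t+2}{t+1}\le\frac1{t+1}.
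$$
Consider the random walk that starts at $1$ and has increments $\mathrm{Bin}(2,\frac12)-1$. By the reflection principle, it stays positive for $t$ steps with probability
$$
q_t=4^{-t}\binom{2t+1}{t}\le\frac2{\sqrt{t+1}} .
$$

1) *The tree $W$.* Let $u\ne u'$ belong to one section. Join them by a shortest sequence of diagonals, whose faces have bottoms $b_1,\dots,b_a$. Consecutive bottoms are equal or joined by a diagonal. The vertex $\pi(u)$ equals $b_1$ with probability at least $1/2$, and is otherwise joined to $b_1$ by a diagonal. The same holds, independently, for $\pi(u')$ and $b_a$.

Thus each application of $\pi$ changes the distance along diagonals by an amount stochastically at most $\mathrm{Bin}(2,\frac12)-1$, until the two vertices merge. In particular, the ends of a diagonal at level at least $t$ have different images under $\pi^t$ with probability at most $q_t$.

A vertex of height at least $2t$ in $W$ belongs to $\pi^t(c)$ for some section $c$ of level at least $t$ with $h_R(c)\ge t$. Moreover, $|\pi^t(c)|$ is at most one plus the number of diagonals of $c$ whose ends have different images. There are at most $n$ diagonals in $U$, so $\mathbb EN_W(2t)\le N_R(t)+nq_t$. Since $\alpha_t$ and $N_W(t)$ are nonincreasing,
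$$
\mathbb E\operatorname{cost}(W)\le\sum_{t\ge0}2\alpha_t\,\mathbb EN_W(2t)\le2\operatorname{cost}(R)+O(n).
$$

2) *The forest $W^*$.* Fix an inner face $Q$, say of orientation $(1,1)$. Distinct inner faces have distinct tops. So each inner face $P$ of this orientation chooses $P^+$ to the north or to the east by an independent fair coin. Give fresh coins of the same kind to all other faces of $\mathbb Z^2$. This can only add descendants to $Q$.

The faces that reach $Q$ in exactly $t$ steps now form an interval of an antidiagonal. If this interval has $y\ge1$ elements, the next one has $y-1+\mathrm{Bin}(2,\frac12)$. Hence $\Pr[h_{W^*}(Q)\ge t]\le q_t$, and $\mathbb E\operatorname{cost}(W^*)\le n\sum_t\alpha_tq_t=O(n)$. □

Fix such a $\pi$. We now describe the maze.

**Walls.** Consider the coarse lattice $3\mathbb Z^2$. We call its vertices *pillars*, its edges *segments*, and its squares *chambers*. Besides its two pillars, a segment contains two points of $\mathbb Z^2$, its *slots*. Each tile consists of four chambers, and each of these has a $2\times2$ block of cells in its interior. The cells $\mathsf S$ and $\mathsf T$ are interior to different chambers.

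For an edge $e=uv$ of $\mathbb Z^2$, let $\bar e=[6u,6v]$, and let $e^*$ be the common side of the two tiles. Each consists of two segments. The ends of $e^*$ are the scaled centers of the two faces containing $e$. The scaled center of a face belongs to $X$ exactly when the face is full.

For a border section $c$, let $J(c)$ be the union of the $e^*$ over the edges $e$ between $c$ and $p(c)$. It is connected, by the two observations in the proof of Lemma 2(ii). A full face contains zero or two of these edges, because its middle corners lie in the same section. So every pillar of $J(c)$ that belongs to $X$ has degree two in $J(c)$.

The walls are the following weighted *pieces*.

| Index | Piece | Weight | Cells, at most |
|---|---|---|---|
| $v\in U$ | $[6v,6\pi(v)]$, or $\{(0,0)\}$ if $v=o$ | $7+2\log(1+h_W(v))$ | $7$ |
| inner face $Q$ | $e(Q)^*$ | $7+2\log(1+h_{W^*}(Q))$ | $7$ |
| border section $c$ | $J(c)$ | $7+\log\lvert c\rvert$ | $14\lvert c\rvert$ |

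**Doors.** A *gate* is a segment that separates two chambers in the tiles of $U$ and is not contained in a wall. The gates are:

- the two halves of $e^*$, for each $e\in W$;
- the half of $\bar e$ in the tile of $v$, for each $v\in U$ and each lattice edge $e\notin W$ at $v$.

The gates join the $4n$ chambers into one cycle, which runs around $W$. This follows by induction on $W$, since adding a leaf splices its four chambers into the cycle.

The chambers of $\mathsf S$ and $\mathsf T$ split this cycle into two arcs. On a longer arc, choose $n$ gates and call them *doors*. On the other arc, choose one gate $g_0$, the *plug*, and make it an extra piece of weight $7$.

Let $\lambda(x)$ be the total weight of the pieces containing the cell $x$. By Lemmas 5 and 6,
$$
\sum_{x\in X}\lambda(x)=O(\operatorname{cost}(R)+n).\tag{4}
$$

**Anchors.** Each gate has a *tree end*, which lies on the piece of some $v\in U$. Its *outer end* is either the scaled center of a face with a corner in $U$, or the midpoint of $e^*$ for an edge $e\notin W$ meeting $U$. A full face that meets $U$ and is not inner has an edge from $U$ to a border section. So the outer end lies outside $X$, on some $e(Q)^*$, or on some $J(c)$.

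The *anchor* of the gate consists of the following pieces:

- the pieces of $v,\pi(v),\dots,o$;
- if the outer end is a cell of some $e(Q)^*$ (fix one), the pieces $e(Q)^*,e(Q^+)^*,\dots$, up to the scaled center of the first face that is not inner;
- the piece $J(c)$ reached in this way or directly from the outer end, unless a pillar outside $X$ is reached instead.

Heights increase strictly along each of the first two lists. Therefore the cells of an anchor satisfy
$$
\sum_xe^{-\lambda(x)}\le e^{-7}\Bigl(2\cdot7\cdot\frac{\pi^2}6+14\Bigr)\le38e^{-7}.\tag{5}
$$

**Lemma 7.** *Let $g$ be a door. Every path that avoids the plug and the anchors of $g$ and $g_0$ visits a slot of $g$.*

*Proof.* The two tree ends are connected within the anchors. We claim that, within the anchors, either both outer ends are connected to pillars outside $X$, or they are connected to each other.

The first case holds if every $J(c)$ contains a pillar outside $X$. Otherwise, some $J(c)$ is a Jordan curve in $\mathcal E$. Its inside lies in $\mathcal E$ too. So if $6v$ is inside, then all four faces at $v$ are full, and $v$ has a higher neighbor.

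No vertex of a border section is inside. Otherwise we could climb from it forever without crossing $J(c)$, since only edges meeting $U$ cross $J(c)$. In particular $c$ is outside, and so $U$ is inside. Any other border section would be joined to $U$ without crossing $J(c)$, so there is none. All faces meeting $U$ are full. Hence both anchors contain $J(c)$, which proves the claim.

Let $Z$ be the set of segments obtained by adding $g$, $g_0$ and these connecting walks modulo $2$. Every pillar in $X$ has even degree in $Z$, and the only gates in $Z$ are $g$ and $g_0$.

A cycle of adjacent chambers in the environment encloses only pillars of $X$, so it crosses $Z$ an even number of times. We can therefore color the chambers with two colors so that the color changes exactly across $Z$. The arc containing $g$ crosses $Z$ once. Thus $\mathsf S$ and $\mathsf T$ have different colors.

A cell off $Z$ touches chambers of only one color, and two adjacent cells touch a common chamber. Hence every path meets $Z$. Apart from the slots of $g$, all cells of $Z$ belong to the plug or to the two anchors. □

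*Proof of Theorem 2.* Put $b=\kappa m$, and let $R_1$ be a subtree attaining $V(b)$. We have $\operatorname{vol}(R_0)\le2D^2\le b$ and $\operatorname{cost}(R_0)\le D^2\le b$. Starting from $R_0$, add the sections of $R_1$ one at a time, parents first. Stop when the volume is at least $b$ or no section remains. The resulting subtree $R$ satisfies
$$
\min\{b,V(b)\}\le n\le5b,\qquad \operatorname{cost}(R)\le\operatorname{cost}(R_0)+\operatorname{cost}(R_1)\le2b .
$$
Build its maze. By (4), $\sum_x\lambda(x)+n/10\le m$ if $\kappa$ is a small enough universal constant.

In each door, independently and uniformly, choose one of the two slots as a *trap*. Let $\theta$ denote these choices. The measure $\mu_\theta$ gives mass $\lambda(x)/m$ to each cell $x$ of a piece and mass $1/(10m)$ to each trap. The remaining mass goes to the wall cell $(0,0)$. Following the longer arc through slots that are not traps gives a path of risk zero.

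Draw $\boldsymbol x\sim\mu_\theta^m$. For a door $g$, let $E_g$ be the event that every cell of the plug and of the anchors of $g$ and $g_0$ is sampled, and neither slot of $g$ is. A cell $x$ is missed with probability at most $e^{-\lambda(x)}$. So (5) gives
$$
\Pr[E_g]\ge1-80e^{-7}-\tfrac1{10}\ge\tfrac45 .
$$

The event $E_g$ depends on $\boldsymbol x$ only. When it occurs, exchanging the two slots of $g$ in $\theta$ leaves the likelihood of $\boldsymbol x$ unchanged. Given $\boldsymbol x$, each slot is thus the trap with probability $1/2$. By completeness and Lemma 7, $\xi(\boldsymbol x)$ visits at least one of them.

The number $K\le n$ of traps on $\xi(\boldsymbol x)$ therefore has mean at least $2n/5$. This implies $\Pr[K\ge n/5]\ge1/4$, and the same bound holds for some fixed $\theta$. On this event, the risk is at least $n/(50m)$. □

## 6 Connections with other PAC criteria

### 6.1 Internal growth and dVC dimension

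The internal growth function of [BJ] is
$$
\tau(m)=\max_{Y\subseteq X,\ |Y|\le m}\bigl|\{A(\boldsymbol x)\cap Y:\boldsymbol x\in Y^*\}\bigr|.
$$
Their sufficient condition, slow internal growth, asks that $\tau$ be subexponential. It follows from finite VC dimension and from the existence of a compression scheme. Their necessary condition, finite dVC dimension, asks that $\tau(m)<2^m$ for large $m$.

**Proposition 1.** *In an infinite environment, every complete planner has finite dVC dimension, and none has slow internal growth.*

*Proof.* Suppose that every subset of $Y$ occurs as a trace. By consistency, the empty trace can only come from the empty tuple. So $Y$ lies on the path returned for the empty tuple, which bounds $|Y|$.

Next, build the maze of a subtree $R\supseteq R_0$ of arbitrarily large volume $n$. Let $Y$ consist of the cells of the pieces and the slots of the doors. All of them lie in tiles of $U$, so $|Y|\le49n$. Give the planner all cells of the pieces and one slot of each door. By Lemma 7, its path uses the other slot of each door. Hence $\tau(49n)\ge2^n$. □

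**Remark 1.** With lexicographic tie-breaking, the shortest-path planner is stable. In a corridor it is PAC (Example 2) without having slow internal growth. So this condition is not necessary in general, a point left open in [BJ], and monotonicity cannot be dropped from their Theorem 3.

### 6.2 Discarding samples

The lower bound depends on the requirement that the path avoid every sample.

**Proposition 2.** *In every environment and for $m\ge D^3$, there is a planner with the following properties. It returns a path whenever some path avoids the samples. Its path meets at most $2m^{2/3}$ samples. For every $\mu$, its risk is $O(m^{-1/3}+\log(1/\delta)/m)$ with probability at least $1-\delta$.*

*Proof.* Let $s=\lceil m^{1/3}\rceil$. For some $r\in\{s,\dots,2s-1\}$, at most $2m/s$ samples have their home at level $r-1$ or $r$. Discard them, and run a shortest-path planner on the rest. No section at level $r$ is hit any more. As in Lemma 3, if a path exists, then one exists within the levels up to $r$. So the output has at most $L=288s^2$ cells.

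There are at most $4^L$ such paths. By the Chernoff bound, a fixed path $\xi$ meets at most $m\mu(\xi)/2$ samples with probability at most $e^{-m\mu(\xi)/8}$. By a union bound, with probability at least $1-\delta$ the risk is at most
$$
\max\Bigl\{\frac4s,\ \frac{8\,(L\log4+\log(1/\delta))}m\Bigr\}. \qquad\square
$$

## 7 Illustrative examples

Take $\mathsf T=(-1,1)$, so that $D=1$. Let $N(\epsilon)$ be the smallest $N$ in Definition 3 achieved by a complete planner for $\delta=0.1$. We assume that $\epsilon$ is below a small universal constant. In each example we compute $V$ and apply Theorems 1 and 2.

In Examples 1–3, each level is a single section. The subtrees then consist of the levels $0,\dots,r$, and have cost $\log((r+2)!)=\Theta(r\log r)$ for $r\ge2$.

**Example 1 (Plane and square).** For $G=\mathbb Z^2$, the volume of such a subtree is $2r^2+2r+1$. So $V(m)=\Theta((m/\log m)^2)$, and no complete planner is PAC. For $G=\{0,\dots,M\}^2$, the whole tree has cost $O(M\log(M+1))$ and volume $(M+1)^2$. So $N(\epsilon)=\Theta(M^2/\epsilon)$, although the target is two cells away. ◁

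**Example 2 (Corridor).** For $G=\mathbb N\times\{0,\dots,w-1\}$, the volume is at most $w(r+1)$, and it is at least $wr/2$ once $r\ge2w$. In this range $V(m)=\Theta(wm/\log m)$. Hence $N(\epsilon)=\exp(\Theta(w/\epsilon))$.

More generally, every infinite $\mathcal T$ contains a ray, so $V(m)=\Omega(m/\log m)$. Thus $N(\epsilon)\ge\exp(\Omega(1/\epsilon))$ in *every* infinite environment. ◁

**Example 3 (Wedge).** Let $G=\{(x,y)\in\mathbb N^2:y\le f(x)\}$, where $f:\mathbb N\to\mathbb N$ is nondecreasing. Level $r$ has between $1+\min\{f(\lfloor r/2\rfloor),\lfloor r/2\rfloor\}$ and $1+f(r)$ vertices. So the volume is $o(r\log r)$ exactly when $f(x)=o(\log x)$. This is therefore the exact condition for shortest-path planning to be PAC. ◁

**Example 4 (Comb).** Let $G=(\mathbb N\times\{0\})\cup(2\mathbb N\times\mathbb N)$. No face is full, so $\mathcal T$ is $G$ itself. Consider a subtree with $n$ vertices, of which $a$ are on the spine and $b_i$ are on the $i$-th tooth. Its cost is at least $\log(a!)+\sum_i\log(b_i!)$.

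If $a\ge n/\sqrt{\log n}$, the first term is $\Omega(n\sqrt{\log n})$. Otherwise there are at most $n/\sqrt{\log n}$ teeth, and by convexity the sum is $\Omega(n\log\log n)$. Conversely, $k$ consecutive teeth of length $\lceil\log k\rceil$, with their spine, have cost $O(n\log\log n)$.

Hence $V(m)=\Theta(m/\log\log m)$ and $N(\epsilon)=\exp(\exp(\Theta(1/\epsilon)))$. ◁

## 8 Conclusion

In simply connected tiled environments, the maze volume determines the best risk of a complete planner, up to constant factors in the risk and in the argument of $V$. Shortest paths attain this risk. The PAC property thus depends on the shape of the environment in a way that neither slow internal growth nor the dVC dimension records.

Both bounds use simple connectivity, and we do not know what replaces the tree of sections when the environment has holes. We also leave open the optimal rate, for each environment, of planners that may discard samples.

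## References

[BJ] G. O. Berger and R. M. Jungers. The internal growth function: a more general PAC framework for scenario decision making. OpenReview, id HqPKJSAkrp.

G. O. Berger and R. M. Jungers. PAC learnability of scenario decision-making algorithms: necessary conditions and sufficient conditions. *IEEE Control Systems Letters*, 9:186–191, 2025.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

M. C. Campi, S. Garatti, and F. A. Ramponi. A general scenario theory for nonconvex optimization and decision making. *IEEE Transactions on Automatic Control*, 63(12):4067–4078, 2018.

V. Chepoi. Graphs of some CAT(0) complexes. *Advances in Applied Mathematics*, 24, 2000.

V. Chepoi and F. Dragan. A note on distance approximating trees in graphs. *European Journal of Combinatorics*, 21, 2000.

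A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

Y. Gabriely and E. Rimon. Spanning-tree based coverage of continuous areas by a mobile robot. *Annals of Mathematics and Artificial Intelligence*, 31, 2001.

G. R. Grimmett. Bond percolation on subsets of the square lattice, and the threshold between one-dimensional and two-dimensional behaviour. *Journal of Physics A*, 16, 1983.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

A. E. Scheidegger. A stochastic model for drainage patterns into an intramontane trench. *Bulletin of the International Association of Scientific Hydrology*, 12, 1967.
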